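# Collective Influencers Break the Symmetry Between Two High-Degree Random Modules Above $e$ Control Links per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust network of networks (R-NoN) of Morone *et al.*, the neural collective influencers are the fewest nodes whose loss of input destroys the giant active component. We ask whether they can gather in one module when no module is special. We take two statistically identical Erdős–Rényi modules of large mean degree $k$, joined by independent random control links of mean degree $c$. We determine the minimal fraction of influencers up to $o(1/k)$ and prove a transition at $c=e$. For $c\le e$ the near-optimal influencer sets form one connected family. For $c>e$ they form two mirror families: on an extensive core of the control graph, the influencers occupy almost all nodes of one module and almost none of the other. The Collective Influence algorithm, with all degrees recomputed on the active network, has the same threshold. It becomes optimal as $k\to\infty$ if and only if $c\le e$, and above $e$ no reinsertion of nodes repairs its output.

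---

Morone, Roth, Min, Stanley and Makse [1] model the brain as a set of modules joined by control links. A controlled node is active when it receives an input and so does at least one of its partners in another module. They extend optimal percolation [2] to this rule and derive a Collective Influence (CI) score to find the influencers. In fMRI networks these lie mainly in the anterior cingulate, which they interpret as control deployed from a higher-level module.

This interpretation raises a question about the model. Must the influence map treat equivalent modules equally? If it need not, does the CI algorithm notice?

Random percolation in the R-NoN was solved in [3], but its influencers have, to our knowledge, been studied only by approximations and simulations. Optimal percolation has been analyzed for single networks [4, 5] and, numerically, for multiplexes with mutual dependencies [6]. We show that at large intramodular degree the R-NoN problem reduces to vertex cover of the control links.

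Vertex cover brings in the leaf removal of Karp and Sipser [7], which leaves an extensive core above mean degree $e$ [8, 9]. The closest earlier work is by Suzuki and Kabashima [10]. They predicted by the cavity method that minimum covers of a random bipartite graph favor one side above $e$, and they observed that a greedy heuristic deteriorates there. Coja-Oghlan *et al.* [11] proved a two-state phenomenon above $e$ for random linear systems, and asked whether some form of it extends to independent sets in random bipartite graphs. The cost of balancing the two sides is known at large degree [12]. We prove the two-state structure for all near-minimum covers and every $c>e$, transfer it to the influencers, and determine when CI is optimal.

## Results

Modules $A$ and $B$ have $N$ nodes each. Pairs inside a module are linked with probability $k/N$. Pairs in different modules are joined by a control link with probability $c/N$, where $c>0$. All links are independent. Let $H$ be the graph of control links and $Z$ the set of nodes that have none.

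To *remove* a node is to set its input to zero. Let $S$ be the removed set. By the control rule of [1], a node outside $S$ is *active* if it lies in $Z$ or has a control neighbor outside $S$. Otherwise we call it *cut off*. We write $U$ for the active set.

Fix a sequence $\omega_N\to\infty$ with $\omega_N=o(N)$. The set $S$ *dismantles* the NoN if every active component, formed with both kinds of links, has at most $\omega_N$ nodes. The minimum of $|S|/2N$ over such sets is $q_{\rm infl}$. A dismantling set is *$\delta$-optimal* if $|S|/2N\le q_{\rm infl}+\delta$. "With high probability" (whp) refers to $N\to\infty$ with all other parameters fixed.

**The minimal fraction of influencers.—** No node is active exactly when $S$ contains $Z$ and covers every link of $H$. When $k$ is large, a dismantled NoN is close to this silent state. Let $x$ be the smallest solution of $x=\exp(-ce^{-cx})$, and put $y=e^{-cx}$. Then $x=y$ for $c\le e$, and $x<y$ for $c>e$.

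**Theorem 1.** *For every $c,\varepsilon>0$ and all sufficiently large $k$, whp $q_{\rm infl}$ is within $\varepsilon/k$ of*

$$1+e^{-c}-\frac{x+y+cxy}{2}-\frac2k\,(\ln k+1-c). \tag{1}$$

In particular, $Z$ together with a minimum vertex cover of $H$ is optimal up to $O(\ln k/k)$. Bipartite matching finds this set in polynomial time, without reading any intramodular link.

**One influence map or two.—** Repeatedly delete a degree-one node of $H$ together with its neighbor, and discard isolated nodes. What remains is the *core* $K=K_A\cup K_B$, which does not depend on the order of deletions. Each half has $(\kappa+o(1))N$ nodes, where

$$\kappa=(y-x)(1-cx). \tag{2}$$

This is positive exactly when $c>e$.

**Theorem 2.** *(a) Let $c\le e$ and $\delta>0$. For all sufficiently large $k$, whp any two $\delta$-optimal sets can be joined by single-node changes through $2\delta$-optimal sets.*

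*(b) Let $c>e$ and $0<\varepsilon<\kappa/2$. There is $\delta>0$ such that, for all sufficiently large $k$, whp every $\delta$-optimal set $S$ satisfies*

$$|(S\cap K)\,\triangle\,K_A|\le\varepsilon N\qquad\text{or}\qquad|(S\cap K)\,\triangle\,K_B|\le\varepsilon N, \tag{3}$$

*and both alternatives occur among $\delta$-optimal sets.*

Above $e$, an extensive barrier therefore separates two influence maps. By symmetry, a uniformly chosen optimal set belongs to each with probability $1/2+o(1)$. The imbalance can be large. At $c=4$ we have $\kappa\approx0.769$, and for large $k$ every optimal set contains more than 78% of one module and less than 23% of the other.

**When Collective Influence finds the influencers.—** Call an active node a *leaf* if it has exactly one active control neighbor. For a fixed radius $\ell\ge1$, the score of [1] is

$${\rm CI}_\ell(i)=g(i)+\sum_{\text{leaves } j\text{ attached to }i}g(j),\qquad g(i)=z_i\sum_{j\in\partial{\rm Ball}(i,\ell)}z_j, \tag{4}$$

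where $z_i$ is the total degree minus one. The algorithm removes an active node of highest score, and repeats until the NoN is dismantled. We take its update step to mean that balls and all degrees, including control degrees, are recomputed on the active network. Ties may be broken in any way. Let $S_{\rm CI}$ be the output and $q_{\rm CI}=|S_{\rm CI}|/2N$.

**Theorem 3.** *Fix $c$, $\ell$ and $\varepsilon>0$. For all sufficiently large $k$, the following hold whp.*

*(a) If $c\le e$, then $q_{\rm CI}\le q_{\rm infl}+\varepsilon$.*

*(b) If $c>e$, then no subset of $S_{\rm CI}$ is $\delta$-optimal, where $\delta>0$ depends only on $c$. In particular, $q_{\rm CI}>q_{\rm infl}+\delta$.*

*(c) If $c\ge4$, then $q_{\rm CI}\ge1-5(\ln c)/c-\varepsilon$, whereas $q_{\rm infl}\le(1+e^{-c})/2+\varepsilon$.*

Part (b) covers every reinsertion scheme, since reinsertion produces a subset of $S_{\rm CI}$. Part (c) shows that $q_{\rm CI}/q_{\rm infl}$ approaches 2 when $k$ and then $c$ grow.

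The two terms of Eq. (4) explain the threshold. The second, called node-eccentric in [1], gives priority to the neighbors of leaves. CI therefore carries out leaf removal on $H$, which is optimal for as long as leaves last. Once they run out, the first term sends CI to the module with more active nodes. This keeps the modules balanced, while Eq. (3) requires a choice between them.

## Discussion

In the R-NoN, influencers can concentrate in one module with no hierarchy between the modules. For the networks studied here, CI ceases to be optimal at the point where this symmetry breaks.

Some breaking persists for arbitrary intramodular links when $c$ is large. Suppose an optimal set leaves input on $aN$ nodes of $A$ and $bN$ nodes of $B$. Comparison with $A\cup Z$ gives $a+b\ge1-e^{-c}-o(1)$. By a Chernoff and union bound, these nodes span at least $(cab-O(\sqrt c))N$ control links. By fact (F5) below, they span at most $(2+o(1))N$. Hence one of $a,b$ is $O(c^{-1/2})$ and the other is $1-O(c^{-1/2})$.

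The sharp value $e$ is proved only in the large-$k$ sense stated above, and the required $k$ may diverge as $c\downarrow e$. The fMRI networks of [1] have three distinct modules and small degrees, so our theorems do not apply to those data. Spontaneous breaking would also not explain why the same module is selected across subjects. The results do show that localization in a single network is not by itself evidence of top-down control. Small $k$, and three or more modules, remain open.

---

# Supplementary Info

## Conventions and quoted results

All statements hold whp, with $c$ and $\ell$ fixed. The symbol $o(1)$ refers to $N\to\infty$. A quantity is $o_k(1)$ if it is whp bounded by a number tending to zero as $k\to\infty$. A set is *negligible* if its size is $o_k(1)N$.

Balls of fixed radius in $H$ have bounded mean square size. By Cauchy–Schwarz, the nodes within a fixed $H$-distance of a negligible set therefore form a negligible set. We write $h$ for the binary entropy in natural units, $\tau(H)$ for the minimum size of a vertex cover, and $t=c(y-x)$. Note that $y=xe^t$.

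**(F1)** [13, Theorem 2]. Suppose graphs converge locally to the unimodular Galton–Watson tree with degree generating function $\phi$, of finite mean. Then the fraction of nodes missed by a maximum matching tends to $\max_{[0,1]}F$, where

$$F(u)=u\phi'(1-u)+\phi(1-u)+\phi(1-\psi(u))-1,\qquad\psi(u)=\frac{\phi'(1-u)}{\phi'(1)}.$$

With König's theorem, this gives $\tau(H)=(2-x-y-cxy+o(1))N$.

**(F2)** [7–9], and [11, 14] for bipartite graphs. Equation (2) holds. For $c>e$, the core degrees on either side converge in distribution to the law with generating function

$$\phi(u)=\frac{e^{tu}-1-tu}{e^t-1-t}. \tag{5}$$

Given its nodes and degrees, the core is uniformly distributed. Its degree moments are bounded by those of $H$, so we may treat it as a bipartite configuration model.

**(F3)** [15]. For $\varepsilon>0$ and $np$ a sufficiently large constant, $G(n,p)$ has an induced forest on at least $(2/p)(\ln(np)+1-\varepsilon)$ nodes.

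**(F4)** [16]. Let $M$ be the adjacency matrix of a module after deleting the links at nodes of intramodular degree above $2k$. Then $\|M-(k/N)\mathbf 1\mathbf 1^T\|=O(\sqrt k)$.

**(F5)** [4]. In an Erdős–Rényi graph of fixed mean degree, every subgraph with components of size at most $\omega_N$ has cycle rank $o(N)$. The same holds in $H$. Indeed, there are few short cycles, and for every $\varepsilon>0$ sets of size $o(N)$ span at most $1+\varepsilon$ links per node.

## The minimal fraction of influencers

*Proof of Theorem 1.* Put $\Lambda=\ln k+1-c$. Each module has $(e^{-c}+o(1))N$ nodes in $Z$, chosen independently of its internal links. By (F3), they contain an induced forest on $(2N/k)(\Lambda-o_k(1))$ nodes. Deleting $O(N/\omega_N)$ nodes breaks this forest into pieces of size at most $\omega_N$. Remove the rest of $Z$ and a minimum vertex cover of $H$. Only the pieces stay active, which proves the upper bound.

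Conversely, let $S$ dismantle the NoN. The control links not covered by $S$ form a bipartite graph on $U\setminus Z$, whose smaller side covers them. Therefore

$$|S|\ge|Z|+\tau(H)-|U\cap Z|-\tfrac12|U\setminus Z|. \tag{6}$$

By (F5), the active nodes of a module induce a forest after $o(N)$ deletions. Suppose the forest has $wN$ nodes, a fraction $\beta$ of them outside $Z$. Its contribution to the last two terms of Eq. (6) is $w(1-\beta/2)N$.

A given set of $n$ nodes induces a forest with probability at most $(1-p)^{\binom n2}(1+np/(1-p))^n$, where $p=k/N$. To see this, let each node choose at most one parent. The expected number of forests with parameters $w,\beta$ is thus at most

$$\exp\Big\{Nw\big[1-c(1-\beta)+h(\beta)+\ln(k+1/w)-kw/2\big]+o(N)\Big\}.$$

Hence either $w\le(\ln k)/k$ or $kw/2\le\Lambda+c\beta+h(\beta)+o_k(1)$. In both cases,

$$\frac k2\,w\Big(1-\frac\beta2\Big)\le\Lambda+\max_\beta\big[h(\beta)+(c-\Lambda/2)\beta\big]+o_k(1).$$

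The maximum equals $\ln(1+e^{c-\Lambda/2})=o_k(1)$. Equation (6) now gives the lower bound. ∎

The proof also shows that every dismantling set satisfies

$$|U|=O(N\ln k/k). \tag{7}$$

## Structure of the core

The two lemmas of this section assume $c>e$. The *volume* of a set is the sum of its core degrees, and $\Gamma(X)$ is the set of core neighbors of $X$. Both lemmas rest on the inequality

$$\mu:=\frac{t}{1-e^{-t}}\cdot\frac{t}{e^t-1}=\Big(\frac{t/2}{\sinh(t/2)}\Big)^2<1 .$$

### Near-minimum covers

**Lemma 1.** *The core has a matching that misses $o(N)$ nodes. For every $\varepsilon>0$ there is $\delta>0$ such that every vertex cover $C$ of $K$ with $|C|\le(\kappa+\delta)N$ differs from $K_A$ or from $K_B$ in at most $\varepsilon N$ nodes.*

*Proof.* We first show that a near-perfect matching can be made to contain most of a random sample of links. It will follow that few links are covered twice, and a first-moment bound then finishes the proof.

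Differentiation gives $F'(u)=\phi''(1-u)[\psi(\psi(u))-u]$. For the law (5), the substitution $v=x+(y-x)u$ conjugates $\psi$ to $v\mapsto e^{-cv}$. The second iterate of this map has one inflection point, so it has at most three fixed points. Both $0$ and $1$ are fixed by $\psi\circ\psi$, with slope $\mu<1$. So $F$ first decreases and then increases, and $F''<0$ at both ends. Since $F(0)=F(1)=0$, there is $\gamma>0$ with

$$F(u)\le-\gamma\min(u,1-u)^2. \tag{8}$$

By (F1), this proves the first assertion.

Mark each core link independently with a small probability $\eta$, and delete both ends of every marked link. The remaining graph has a unimodular Galton–Watson limit, with

$$\phi_\eta(u)=\frac{\phi\big((1-\eta)(1-s+su)\big)}{\phi(1-\eta)},\qquad s=\frac{\phi'(1-\eta)}{\phi'(1)}.$$

Let $F_\eta$ be the corresponding function in (F1). We have $\phi_\eta(0)=O(\eta^2)$ and $\phi_\eta'(0)=O(\eta)$, so $F_\eta(0)$ and $F_\eta(1)$ are $O(\eta^2)$. Also $F_\eta'-F'=O(\eta)$ uniformly. With $d=\min(u,1-u)$, Eq. (8) yields

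$$F_\eta(u)\le O(\eta^2)+O(\eta)d-\gamma d^2\le O(\eta^2).$$

Take a maximum matching of the remaining graph, and add the marked links that touch no other marked link. This matching misses $O(\eta^2)N$ core nodes and contains all but $O(\eta^2)N$ marked links.

Before marking, choose among the covers of size at most $(\kappa+\delta)N$ one with the most doubly covered links, say $\beta N$. The matching contains $(\eta\beta-O(\eta^2))N$ of them. The cover therefore has at least $(\kappa+\eta\beta-O(\eta^2))N$ nodes. Taking $\eta=\sqrt\delta$ gives $\beta=O(\sqrt\delta)$.

Now let $C$ be any cover as in the lemma, and put $X=K_A\setminus C$ and $Y=K_B\cap C$. Let their volumes be $\alpha m$ and $\alpha'm$, where $m$ is the number of core links. Then $\Gamma(X)\subseteq Y$, and $(\alpha'-\alpha)m$ counts the doubly covered links. So $\alpha'-\alpha=O(\sqrt\delta)$. It suffices to exclude $\alpha\in[\varepsilon',1-\varepsilon']$ for any fixed $\varepsilon'>0$ and small enough $\delta$.

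For such $\alpha$, the number of subsets of $K_A$ with volume $\alpha m$ is at most

$$e^{mh(\alpha)/2}\prod_{v\in K_A}\big(\alpha^{d_v/2}+(1-\alpha)^{d_v/2}\big)\le e^{mh(\alpha)/2-\gamma'N}.$$

Here $\gamma'=\gamma'(\varepsilon')>0$, because all core degrees $d_v$ are at least two and a positive fraction are larger. The same estimate applies to $Y$. The probability that $\Gamma(X)\subseteq Y$ is $\binom{\alpha'm}{\alpha m}/\binom m{\alpha m}$. The expected number of pairs $(X,Y)$ is therefore exponentially small once $\delta$ is small. ∎

*Proof of Theorem 2.* Fix a run of leaf removal, and let $L$ be the set of nodes deleted as neighbors of leaves. The deleted pairs form a matching outside $K$, and $L$ covers all links not inside $K$. If $S$ dismantles the NoN, then $S\cup U$ contains $Z$ and covers $H$. By Eq. (7), it differs from $S$ by a negligible set.

(a) Add $U$ to $S$ one node at a time. Then visit the deleted pairs (leaf $i$, neighbor $j$) in order. If $j$ is absent from the current set, add $j$ and drop $i$. The set remains a cover, since the other neighbors of $i$ are earlier members of $L$. Finally add $K$, which has $o(N)$ nodes, and drop everything outside $Z\cup L\cup K$. Every $\delta$-optimal set reaches this same set, and its size grows only negligibly on the way.

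(b) The cover $C=(S\cup U)\setminus Z$ has at most $\tau(H)+3\delta N\le|L|+|K_A|+3\delta N$ nodes. At least $|L|$ of them lie outside $K$. Lemma 1, applied to $C\cap K$ with $\varepsilon/2$, gives Eq. (3). By the first assertion of that lemma, $\tau(H)=|L|+(\kappa+o(1))N$. Theorem 1 then shows that $Z\cup L\cup K_A$ and $Z\cup L\cup K_B$ are both $\delta$-optimal. ∎

### Expansion of small sets

**Lemma 2.** *There is $\theta_0>0$ such that every set $X$ on one side of the core, with $|X|=\theta N\le\theta_0N$, satisfies $|\Gamma(X)|\ge(\theta+\theta^{1.1}-o(1))N$.*

*Proof.* We may assume that $X\subseteq K_B$ and that $\theta$ exceeds an arbitrarily small constant. As in [11], we contract the nodes of degree two. Expose the links of the degree-two nodes of $K_B$, and view each such node as an edge on $K_A$. Call the resulting components *clusters*.

Locally, clusters are branching processes of mean $\mu<1$, and their volumes have all moments finite. So their total cycle rank is $o(N)$. Separating the clusters of volume above $r^{-0.05}$ shows that any $rN$ clusters have volume at most $O(r^{0.95})N+o(N)$.

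Expose the remaining links. The probability that some $rN$ clusters contain all neighbors of $0.9rN$ nodes of degree at least three is at most

$$\binom N{rN}\binom N{0.9rN}\,O(r^{0.95})^{2.7rN}\le O(r^{0.665})^{rN}.$$

This is exponentially small when $r$ is bounded away from zero and at most a suitable constant $r_0$.

Let $\Gamma(X)$ meet $rN$ clusters. If $r>r_0$, we are done by taking $\theta_0\le r_0/2$. Otherwise, these clusters have volume at least $2|X|$, so $r=\Omega(\theta^{1/0.95})$. The set $X$ has at most $0.9rN$ nodes of degree at least three. By the bound on the cycle rank, it has at most $|\Gamma(X)|-rN+o(N)$ nodes of degree two. Thus $|\Gamma(X)|-|X|\ge0.1rN-o(N)$. This suffices because $1/0.95<1.1$. ∎

For $P\subseteq K_A$, form the *closure* ${\rm cl}(P)$ as follows. Whenever a node of $K_B$ has exactly one core neighbor outside the current set, add that neighbor. Each addition uses a new node of $K_B$, and the set $X$ of nodes used so far satisfies $|\Gamma(X)|\le|P|+|X|$. For small fixed $p$, Lemma 2 therefore gives

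$$|P|\le pN\quad\Longrightarrow\quad|{\rm cl}(P)|\le2p^{0.9}N. \tag{9}$$

The same holds with the modules exchanged.

## Analysis of the Collective Influence algorithm

We let the algorithm run past its stopping time, until no node is active. A node *dies* when it is removed or cut off. Each step kills $O(\ln N)$ nodes. Divide the run into $O(k^{0.6})$ *epochs*, each ending as soon as $k^{-0.6}N$ nodes have died in it.

Let $\rho_A,\rho_B$ be the active fractions of the two modules. For a node $v$ with $d(v)$ active intramodular neighbors, in a module of active fraction $\rho$, put

$$\xi(v)=\frac{d(v)-k\rho}{\sqrt k}.$$

### What the score selects

**Lemma 3.** *There is a negligible set of* bad *nodes with the following properties. Call the removal of a node that is not bad a* leaf step *if a leaf is attached to it, and a* free step *otherwise. Uniformly over the free steps:*

*(a) the set of leaves is negligible;*

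*(b) if the step is in $A$, then $\rho_A\ge\rho_B-o_k(1)$, and symmetrically for $B$;*

*(c) if the step removes $v$ from a module whose active fraction exceeds a fixed positive constant, and $w$ is a node of that module that is not bad and survives the epoch, then $\xi_-(v)\ge\xi_+(w)-o_k(1)$. Here $-$ and $+$ refer to the start and end of the epoch.*

*Proof.* Call a node *regular* if its ball of radius $\ell+2$ in the original NoN is a tree, with intramodular degrees at most $2k$ and control degrees at most $k^{0.1}$. By Poisson tail bounds, all but $O(N/k)$ nodes are regular. For a regular node, $g(i)$ is $z_i$ times the number of active non-backtracking walks of length $\ell+1$ from $i$. So $g(i)$ does not increase during the run. Only $O(k^{\ell+0.1})$ walks of that length from $i$ backtrack or use a control link.

Restrict the matrix $M$ of (F4) to the active nodes of one module. Let $\mathbf d=M\mathbf 1$, let $\bar d$ be its mean, and put $\zeta=\mathbf d-\bar d\mathbf 1$. Since $\zeta\perp\mathbf 1$, (F4) gives

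$$\bar d=k\rho+O(\sqrt k),\qquad\|\zeta\|=O(\sqrt{kN}),\qquad\|M\zeta\|=O(k\sqrt N).$$

As $\|M\|\le2k$, the vector

$$M^{\ell+1}\mathbf 1-\bar d^{\,\ell}\mathbf d=\sum_{r=1}^\ell\bar d^{\,\ell-r}M^r\zeta$$

has norm $O(k^\ell\sqrt N)$. By Chebyshev's inequality, all but $O(k^{-0.8})N$ active nodes satisfy

$$g(i)=\bar d^{\,\ell}d(i)^2+O(k^{\ell+1.4}),\qquad d(i)=k\rho+O(k^{0.9}). \tag{10}$$

For these nodes, $g(i)=k^{\ell+2}(\rho^{\ell+2}+O(k^{-0.1}))$. The estimate holds simultaneously for all active sets.

Call a node bad if it is not regular, or if it is active and violates Eq. (10) at some epoch boundary. There are $O(k^{-0.2})N$ bad nodes.

Consider a free step removing $v$. Its score is $g(v)\le g_-(v)$. Let $Q$ be the negligible set of nodes that are bad or die in this epoch.

(a) We are done if every leaf lies in $Q$ or has a control neighbor in $Q$. Otherwise some leaf $j$ and its active neighbor $i$ both lie outside $Q$. Then $g_-(v)\ge g_+(i)+g_+(j)$. Since $i$ and $j$ lie in different modules, this forces $\min(\rho_A,\rho_B)=o_k(1)$. Every leaf belongs or is attached to the smaller active set, so the leaves are again negligible.

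(b) Either $\rho_B=o_k(1)$, or $B$ has an active node $w\notin Q$. In the second case, use $g_-(v)\ge g_+(w)$.

(c) Both $\bar d$ and $k\rho$ are of order $k$ and change by $O(k^{0.4})$ during the epoch. So $g_-(v)\ge g_+(w)$ and Eq. (10) give $d_-(v)\ge d_+(w)-O(k^{0.4})$. ∎

Suppose that $\rho_B-\rho_A\le o_k(1)$ at some moment. At any later time,

$$\rho_B-\rho_A\le\frac{\#\{\text{nodes of }A\text{ cut off since that moment}\}}{N}+o_k(1). \tag{11}$$

To see this, go back to the last free step in $A$ since that moment, if there was one, and apply Lemma 3(b). Every subsequent leaf step in $A$ also kills a node of $B$.

*Proof of Theorem 3(c).* Removing $A\cup Z$ gives the bound on $q_{\rm infl}$.

Put $a=2(\ln c)/c$. For $c\ge4$, we have $\binom N{aN}^2e^{-ca^2N}\to0$. So any two sets of $aN$ nodes in opposite modules are joined by a control link.

Consider the last time at which $\rho_A,\rho_B\ge a$. By Eq. (7), the original algorithm has not yet stopped. Fewer than $aN$ nodes of each module are cut off, since they have no active control neighbor. Equation (11) and its mirror image give $\rho_A+\rho_B\le3a+o_k(1)$. Hence at least $(2-5a-o_k(1))N$ nodes have been removed. ∎

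### The algorithm reaches the core

Let $T_0$ be the moment just before the first free step, or the end of the run if there is none.

**Lemma 4.** *At time $T_0$, the active nodes outside $K\cup Z$ are negligible. Over the whole run, the core nodes removed while a leaf outside $K$ is attached to them are negligible.*

*Proof.* We use the standard local description of leaf removal [7]. Neighbors and distances refer to $H$. Say that $i$ *pins* its neighbor $j$ at depth $r+1$ if every neighbor $l\ne j$ of $i$ is pinned at depth $r$ by a node other than $i$. There are no pins at depth zero.

Suppose that $i$ pins $j$ at depth $r$, and that no bad node lies within distance $2r$ of $j$. Induction on $r$ gives two facts.

1. Up to $T_0$, node $i$ is active whenever $j$ is. Otherwise $i$ was removed with a leaf $l\ne j$ attached. But the node pinning $l$ was then still active, so $l$ was not a leaf.
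2. If no leaf lies within distance $2r$ of $j$ at $T_0$, then $j$ is dead by $T_0$. Otherwise $i$ would be active and all its other neighbors dead, making $i$ a leaf.

The same argument for exact leaf removal shows that core nodes are never pinned. Let $K_R$ consist of the nodes that are not pinned at depth $R$ and have at least two neighbors with the same property. Then $K\subseteq K_R$.

On the Poisson tree, as $R\to\infty$, a child pins its parent with probability $x$. It is pinned by one of its own children with probability $1-y$. These events are disjoint, by induction on the sum of the depths. A root belonging to every $K_R$ has no child of the first kind and at least two children of neither kind. This has probability $y(1-e^{-t}-te^{-t})=\kappa$. By (F2), $|K_R\setminus K|/N$ is therefore arbitrarily small for large $R$.

By fact 2 and Lemma 3(a), all but negligibly many controlled nodes active at $T_0$ lie in $K_R$. Letting $R$ grow proves the first assertion. It also proves the second for steps after $T_0$, since each such step kills a leaf outside $K$.

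For the earlier steps, let $v\in K$ and let $l\notin K_R$ be a neighbor of $v$. We claim that a node other than $v$ pins $l$ at depth $R$. Suppose not. Node $v$ cannot pin $l$, since it has unpinned core neighbors. So $l$ is not pinned at depth $R$. Since $l$ does not pin $v$, it has a neighbor $m\ne v$ that no node other than $l$ pins at depth $R$. Nor does $l$ pin $m$, because $v$ is unpinned. Hence $l\in K_R$, a contradiction.

By fact 1, such a node $l$ can be a leaf attached to $v$ before $T_0$ only if it lies within distance $2R$ of a bad node. Letting $R$ grow completes the proof. ∎

*Proof of Theorem 3(a).* Pair each node removed in a leaf step with one of its leaves. The pairs form a matching, so there are at most $\tau(H)$ leaf steps. For $c\le e$, Lemma 4 shows that only $Z$ and a negligible set remain active at $T_0$. Hence $|S_{\rm CI}|\le\tau(H)+|Z|+o_k(1)N$, and Theorem 1 applies. ∎

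### The algorithm fails on the core

We need to know that a short stretch of the run changes few of the values $\xi(v)$ by much. Write $\mathsf A$ for the adjacency matrix of a module.

**Lemma 5.** *Let $\theta$ be small and fixed, and let $k$ be large. For every list $w_1,\dots,w_n$ of $n\le2\theta N$ distinct nodes of a module, at most $\theta^{1.9}N$ nodes $v$ of that module satisfy*

$$\max_{s\le n}\Big|\sum_{i\le s}(\mathsf A_{vw_i}-k/N)\Big|>\sqrt k.$$

*Proof.* Otherwise there are $\eta N$ nodes, with $\eta=\theta^{1.9}/2$, that have offending sums of the same sign. Halve the list repeatedly, down to level $J=\lceil\log_2k\rceil$. Each offending prefix is a union of at most one block from each level, plus part of a block of level $J$.

At level $j$, this decomposition uses $O(\eta\theta2^{-j})N^2$ pairs $(v,w)$. The set of these pairs is specified by giving $O(\theta N)$ nodes one of $2^j$ block labels. It therefore has $\exp[O(\theta\ln(2^j/\theta))N]$ possible values. Each link is counted at most twice. By Bernstein's inequality and a union bound, the centered sum over any such set is

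$$O\Big(\theta\sqrt{k\eta\,2^{-j}\ln(2^j/\theta)}+\theta\ln(2^j/\theta)\Big)N.$$

Completing the partial blocks and using the case $j=J$ bounds their contribution by $O(\ln k)N$. Summing over the levels gives

$$\eta\sqrt k\le O\big(\theta\sqrt{k\eta\ln(1/\theta)}\big)+O(\ln^2k).$$

This is false for small $\theta$ and large $k$. ∎

*Proof of Theorem 3(b).* Let $S\supseteq S_{\rm CI}$ be the set removed in the extended run. Choose $\theta$ small in terms of $c$, and then $k$ large. We show that $S$ omits more than $\theta^2N$ nodes of each of $K_A$ and $K_B$. Theorem 2(b), with $\varepsilon=\theta^2$, then gives the result.

By symmetry, it suffices to derive a contradiction from

$$|K_A\setminus S|\le\theta^2N. \tag{12}$$

We do so by counting the free steps in $B$ in two ways.

*The state at $T_0$.* Suppose $a\in K_A$ is removed with a leaf $b\in K_B$ attached. Then all other neighbors of $b$ have already been removed. By Lemma 4, there is therefore a negligible set $E\subseteq K_A$ such that, at all times,

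$$\{\text{removed nodes of }K_A\}\subseteq{\rm cl}\big(E\cup\{\text{nodes of }K_A\text{ removed in free steps}\}\big). \tag{13}$$

The same holds for $B$. By Eq. (9), negligibly many core nodes are removed before $T_0$. Any core node that is cut off is adjacent to one of these. So the active set at $T_0$ differs negligibly from $U^0=K\cup Z$, a set determined by $H$ alone. Put $\rho_0=\kappa+e^{-c}$.

*Balance forces many free steps in $B$.* Let $T$ be the first time at which $\theta N$ nodes of $B$ have died since $T_0$. A node that is cut off is never removed later. By Eq. (12), at most $2\theta^2N$ nodes of $A$ are therefore cut off during $[T_0,T]$. This also bounds the number of leaf steps in $B$. By Eq. (11), at most $(\theta+3\theta^2)N$ nodes of $A$ die in this interval.

Let $X$ be the set of nodes of $K_B$ cut off by time $T$. All of $\Gamma(X)$ has been removed, so $|\Gamma(X)|\le(\theta+4\theta^2)N$. Lemma 2 gives $|X|\le(\theta-2\theta^{1.2})N$. Accounting for the remaining deaths in $B$, we obtain

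$$\#\{\text{free steps in }B\text{ during }[T_0,T]\}\ge\theta^{1.2}N. \tag{14}$$

*Free steps follow the initial degrees.* Let $\xi^0$ be the value of $\xi$ for the active set $U^0$. Call a node of $U^0$ *steady* if it is not bad and $|\xi-\xi^0|\le2$ throughout the epochs that meet $[T_0,T]$.

Apply Lemma 5 to two lists in each module. The first contains the nodes of $U^0$ that die by the end of these epochs, in order of death. The second contains the nodes outside $U^0$ that are active at their start, in reverse order of death. In each module, all but $3\theta^{1.9}N$ of the nodes that lie in $U^0$ or are active at $T_0$ are then steady.

Suppose a free step in $[T_0,T]$ removes a steady node $v$, while a steady node $w$ of the same module survives the epoch. By Lemma 3(c),

$$\xi^0(v)\ge\xi^0(w)-5. \tag{15}$$

Let $A(p)$ consist of the $\lceil\theta^pN\rceil$ nodes of $U^0\cap A$ with largest $\xi^0$, with ties broken at random. Define $B(p)$ likewise. Given $H$, these are uniformly random subsets, independent between the modules.

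The empirical law of $\xi^0$ tends to a Gaussian of variance $\rho_0$ as $N$ and then $k$ grow. For small $\theta$, the threshold for membership in $A(p)$ is thus asymptotic to $\sqrt{2\rho_0\,p\ln(1/\theta)}$. Hence the thresholds for $p=0.8$ and $0.9$ differ by more than 5, as do those for $p=1.3$ and $1.4$.

At most $2\theta N$ nodes of $U^0\cap A$ die by the end of these epochs. So a steady node of $A(0.9)$ survives them. By Eq. (15), every steady node removed in a free step in $A$ lies in $A(0.8)$. By Eq. (13), the nodes of $K_A$ removed by time $T$ lie in

$$D(E')={\rm cl}\big((A(0.8)\cap K_A)\cup E'\big)$$

for some $E'\subseteq K_A$ with $|E'|\le4\theta^{1.9}N$.

*High-degree nodes of $B$ survive.* Using $H$ alone, fix $\gamma N$ disjoint core links $(a,b)$ in which $a\in K_A$ has core degree two. The matching of Lemma 1 provides them, with $\gamma=\gamma(c)>0$. By Eq. (9), for every $E'$ as above, at least half of these pairs have $a\notin D(E')$.

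Condition on $H$ and on module $A$. For a fixed $E'$, at least $\gamma\theta^{1.4}N/4$ pairs satisfy

$$a\notin D(E'),\qquad b\in B(1.4),$$

except with probability $\exp[-\Omega(\theta^{1.4})N]$. There are only $\exp[O(\theta^{1.9}\ln(1/\theta))N]$ choices of $E'$. So this holds for all of them, including the one produced by the run.

Consider any free step in $B$ during $[T_0,T]$. From these pairs, discard those for which

- $a\notin S$;
- $a$ is currently a leaf, or has an active control neighbor outside $K$; or
- $b$ is not steady, or dies in the current epoch.

By Eq. (12) and Lemmas 3(a) and 4, this discards $O(\theta^{1.9})N$ pairs, so one remains. Its node $a$ will be removed after $T$, and is therefore active now. It is not a leaf, so both of its core neighbors are active. Thus $b$ is a steady node of $B(1.4)$ that survives the epoch.

By Eq. (15), the node removed at this step either lies in $B(1.3)$ or is not steady. The number of free steps in $B$ is therefore at most $(\theta^{1.3}+3\theta^{1.9})N+1$. For small $\theta$, this contradicts Eq. (14). ∎
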